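\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{The Largest Anticodes in the Unitary Group, up to a Polynomial Factor, for Diameters below a Small Multiple of $\sqrt{n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sphere-packing bounds for unitary codes rest on the volume of a metric ball, although any set of small diameter, called an anticode, may replace the ball. We determine the largest Haar volume of an anticode in $U(n)$ to within a factor $O(n^3)$, for every $n$ and every diameter $r\le\sqrt{\lambda_0 n}$. Here $\lambda_0>0$ is a small absolute constant that we do not compute. The range is a fixed fraction of the diameter of the group, whose injectivity radius stays bounded as $n$ grows. For the geodesic distance, balls are optimal to within this factor. For the chordal distance with $r^2=\lambda n$ and fixed $\lambda\le\lambda_0$, they fall short by a factor exponential in $n^2$, and a quartic matrix model gives the optimal exponent in closed form. The proof combines optimal transport with a concentration argument that shows outlying eigenvalues to be unprofitable. In the same range, we obtain the best scaling law of code rate that packing a single set can give, and the exact exponent of the number of cells of diameter $r$ needed to cover the group.
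\end{abstract}

\begin{IEEEkeywords}
Anticodes, coding-theoretic bounds, isodiametric inequality, random matrix theory, unitary group.
\end{IEEEkeywords}

\section{Introduction}
Knowing how much volume fits within a given diameter is basic to both packing and quantization. In the unitary group, volumes of balls give Hamming-type bounds for space-time codes~\cite{Han,Henkel,Pitaval}. Wei, Pitaval, Corander and Tirkkonen~\cite{Wei} studied these volumes by random matrix methods and singled out the regime $r^2=\lambda n$, in which codes have cardinality exponential in $n^2$. The packing argument, however, uses only the diameter of the ball. It applies to every anticode~\cite{Delsarte}, so its real strength is decided by the largest one.

The largest anticodes are known in Hamming spaces~\cite{Kleitman,AK} and in spaces of constant curvature, see~\cite{BS}. For compact Lie groups, Machado~\cite[Th.~1.5]{Machado} used optimal transport to prove a Brunn--Minkowski inequality near the identity, with a loss that depends on the group. A recent preprint~\cite{Walks}, not used here, approaches isodiametric inequalities through coupled random walks. We know of no earlier sharp result in the regime of~\cite{Wei}, where the problem is no longer local. An anticode of chordal diameter $\sqrt{\lambda n}$ may contain a whole subgroup $U(\lfloor\lambda n/4\rfloor)$, and hence many pairs of points in each other's cut locus.

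In this paper we solve the problem up to a factor $O(n^3)$ for $r^2\le\lambda_0n$, where $\lambda_0$ is a small absolute constant. For comparison, the volumes at $r^2=\lambda n$ are of size $\e^{-\Theta(n^2)}$. A loss-free form of the transport argument of~\cite{McCann,Machado} handles sets of small spectral diameter. The main technical contribution is the passage to arbitrary sets. We cut the unit circle where there are few eigenvalues and compress it into a short arc. This costs volume in proportion to the number of outlying eigenvalues. A concentration inequality then shows that the same outliers create a larger slack in the transport inequality, which pays for the cost.

As an application, we obtain a Hamming-type bound on code rate in chordal distance. For small $\lambda$, it is exponentially stronger than every bound obtained by packing balls, and no other packed set improves its exponent. The same exponent gives the exact rate needed to describe a unitary matrix to within a cell of given diameter. We do not determine the optimal rate of unitary codes.

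Section~\ref{sec:problem} defines the volume in question and relates it to codes. Section~\ref{sec:vol} proves a finite-size and an asymptotic volume formula, which Section~\ref{sec:app} applies. Section~\ref{sec:con} concludes. Standard results and the proofs of two lemmas are in the Appendices.

\section{Problem Statement}\label{sec:problem}

\subsection{Volume of an Anticode}
Let $\mu$ be the Haar probability measure on $U(n)$. The eigenangles $\theta_j(W)\in(-\pi,\pi]$ of a Haar matrix $W$ have density
\begin{equation}\label{eq:weyl}
\frac{1}{n!(2\pi)^n}\prod_{j<k}\left|\e^{\imath\theta_j}-\e^{\imath\theta_k}\right|^2 .
\end{equation}
We write $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. The letters $c,C$ denote positive absolute constants, which may change from line to line.

We treat two bi-invariant distances together,
\begin{equation}\label{eq:dist}
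d(U,V)^2=4\sum_{j=1}^n\omega\left(\tfrac12\theta_j(UV^{-1})\right),\qquad \omega(\theta)=\sin^2\theta\ \text{ or }\ \omega(\theta)=\theta^2 .
\end{equation}
The first is the chordal distance $\|U-V\|_\F$. The second is the geodesic distance, that is, the associated length metric. The quantity of interest is
\begin{equation}
v_n(r)=\sup\left\{\mu(\cA)~\big|~\cA\subset U(n)\text{ compact},\ d(U,V)\le r\text{ for all }U,V\in\cA\right\}.
\end{equation}
To describe the candidate for the optimum, put
\begin{equation}
\cQ=\left\{Y\in U(n)~\big|~|\theta_j(Y)|\le\pi/4\text{ for all }j\right\},\qquad T(Y)=\sum_{j=1}^n\omega(\theta_j(Y)).
\end{equation}
On $\cQ$ we have $4T(Y)=d(Y,Y^{-1})^2$. The candidate consists of the matrices in $\cQ$ that are close to their own inverse,
\begin{equation}\label{eq:K}
\cK(r)=\left\{Y\in\cQ~\big|~4T(Y)\le r^2\right\}.
\end{equation}
In the chordal case this restricts $\sum_j\sin^2\theta_j$, whereas a ball restricts $\sum_j\sin^2(\theta_j/2)$.

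\subsection{Coding-theoretic Bounds}
Let $\mathcal C\subset U(n)$ be a code with minimum distance at least $r$, and let $R=\frac1n\log_2|\mathcal C|$ be its rate. If $\cA$ has diameter less than $r$, then the sets $U^{-1}\cA$, $U\in\mathcal C$, are disjoint. This gives the code-anticode bound
\begin{equation}\label{eq:ca}
|\mathcal C|\le1/\mu(\cA).
\end{equation}
The Hamming bound and its refinement in~\cite[Eq.~(B1)]{Han} both come from taking $\cA$ to be a ball.

The corresponding quantization problem asks for the least number $N_n(r)$ of sets of diameter at most $r$ that cover $U(n)$. Passing to the closures of these sets shows that
\begin{equation}\label{eq:cover}
N_n(r)\ge1/v_n(r).
\end{equation}

\section{Volume Calculations}\label{sec:vol}
We first compare $v_n(r)$ with the volume of~\eqref{eq:K} for finite $n$, and then evaluate that volume asymptotically. The labels (A1)--(A6) refer to Appendix~\ref{a:facts}.

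\subsection{Finite-size Volume}
\begin{theorem}\label{th:main}
There are absolute constants $\lambda_0>0$ and $C$ such that, for either distance in~\eqref{eq:dist}, all $n\ge1$ and all $0<r\le\sqrt{\lambda_0n}$,
\begin{equation}\label{eq:main}
\mu(\cK(r))\le v_n(r)\le Cn^3\,\mu(\cK(r)).
\end{equation}
The left inequality holds for every $r>0$.
\end{theorem}

For the geodesic distance, the ball of radius $r/2$ about $I$ contains $\cK(r)$ and has diameter at most $r$. Hence~\eqref{eq:main} also holds with this ball in place of $\cK(r)$.

\subsection*{The Lower Bound}
Let $K$ be the set of $\theta\in[-\pi/4,\pi/4]^n$ with $4\sum_j\omega(\theta_j)\le r^2$. It is convex, invariant under permutations, and equal to $-K$. For $U,V\in\cK(r)$, write $V^{-1}=\e^{\imath H}$ with the spectrum of $H$ in $K$.

The analytic unitary family $U\e^{\imath tH}$ has analytic eigenangles $\theta_j(t)$ and orthonormal eigenvectors $u_j(t)$~\cite[Ch.~II]{Kato}. We may take $\theta(0)\in K$, and $\theta_j'(t)=u_j^*Hu_j$. The diagonal of $H$ in any orthonormal basis is a convex combination of permutations of its spectrum, so $\theta'(t)\in K$. Therefore $\theta(1)\in K+K=2K$, which gives $d(U,V)\le r$.

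\subsection*{The Case $r<1$}
Densities on $U(n)$ are taken with respect to $\mu$. The following lemma is proved in Appendix~\ref{a:coupling}.

\begin{lemma}\label{le:coupling}
Let $p_1,p_2$ be bounded probability densities such that $\|UV-I\|\le1$ for all $U,V$ in their respective supports. There is a coupling $(U,V)$ of $p_1,p_2$ with the following properties.
\begin{enumerate}
\item $U$ is a $2$-Lipschitz function of $W=UV$ in the Frobenius norm.
\item The principal square root $Y=W^{1/2}\in\cQ$ has a density $q$, and $q(Y)\le\sqrt{p_1(U)p_2(V)}$ almost surely.
\end{enumerate}
\end{lemma}

Suppose that $\cA$ has positive volume and diameter at most $r<1$. The lemma applies to the uniform densities on $\cA$ and $\cA^{-1}$. It gives $Y\in\cK(r)$ and $q\le1/\mu(\cA)$, so $\mu(\cA)\le\mu(\cK(r))$.

\subsection*{An Upper Bound via a Partition Function}
For larger $r$, the hypothesis of Lemma~\ref{le:coupling} can fail. We measure the failure by
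\begin{equation}
\Delta_t(B)=\min_{\|B'\|\le t}\|B-B'\|_\F=\Big(\sum_j\big(s_j(B)-t\big)_+^2\Big)^{1/2},
\end{equation}
where $s_j(B)$ are the singular values. This function is $1$-Lipschitz, and $\Delta_{2t}(B-B')\le\Delta_t(B)+\Delta_t(B')$. We also replace the sharp restriction in~\eqref{eq:K} by the probability density
\begin{equation}
\gamma(Y)=\frac{\e^{-\beta nT(Y)}}{Z(\beta)}\quad(Y\in\cQ),\qquad Z(\beta)=\int_{\cQ}\e^{-\beta nT}\dd\mu .
\end{equation}
The coordinate $S=(Y-Y^*)/2\imath$ identifies $\cQ$ with the Hermitian matrices of spectral norm at most $2^{-1/2}$. The next lemma is proved in Appendix~\ref{a:gibbs}.

\begin{lemma}\label{le:gibbs}
The following statements hold for all $n$ when $\beta$ exceeds an absolute constant.
\begin{enumerate}
\item In the coordinate $S$, the measure $\e^{-\beta nT}\mu$ on $\cQ$ has Lebesgue density $a_n\e^{-\Psi(S)}$, where $a_n$ depends only on $n$. The functions $T$ and $\Psi-\frac{\beta n}{2}\|S\|_\F^2$ are even and convex, and $0\le\Psi\le\beta n^2$.
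\item Let $\Phi$ be a map from the Hermitian matrices to $\mathbb C^{n\times n}$ that is $6$-Lipschitz in the Frobenius norm. With $M=\E_\gamma\Phi(S)$ and $\tau=60/\sqrt\beta$,
\begin{equation}\label{eq:expmom}
\E_\gamma\exp\left(c\beta n\,\Delta_\tau(\Phi(S)-M)^2\right)\le2 .
\end{equation}
\end{enumerate}
\end{lemma}

The central estimate of the paper places no restriction on the diameter.

\begin{proposition}\label{pr:Z}
There is an absolute constant $\beta_0$ such that, for either distance, all $n\ge1$, all $r>0$ and all $\beta\ge\beta_0$,
\begin{equation}\label{eq:Z}
v_n(r)\le2\,\e^{\beta nr^2/4}Z(\beta).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $\cA$ be compact, with positive volume and diameter at most $r$, and let $X$ be uniform on $\cA$. We must show that
\[
\Gamma=\ln\frac{2\,\e^{\beta nr^2/4}Z(\beta)}{\mu(\cA)}
\]
is nonnegative. Let $h\in(0,1/24]$ be a constant to be chosen at the end, and let $C_h$ denote constants depending only on $h$. Define
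\begin{equation}\label{eq:eps}
\epsilon=\min_{G\in U(n)}\E\,\Delta_h(X-G)^2 .
\end{equation}
After translating $\cA$, the minimum is attained at $G=I$. Then $\epsilon=\E\sum_j(|z_j-1|-h)_+^2$, where $z_j$ are the eigenvalues of $X$.

\emph{Step 1: choosing a cut.} Consider the open arcs $J_\phi$ of angular half-width $6h$ centered at $\e^{\imath\phi}$, for $\phi=\pi/2+12hm$ with integer $0\le m\le\pi/(12h)$. They are disjoint, and there are at least $1/(4h)$ of them. On each of them $(|z-1|-h)^2\ge1/2$. Hence for some $\phi$, the number $k_1(X)$ of eigenvalues in $J_\phi$ satisfies
\begin{equation}\label{eq:k1}
\E k_1(X)\le8h\epsilon .
\end{equation}
Let $k_2(X)$ count the eigenangles outside $[-3h,3h]$. These have $|z-1|\ge2h$, so
\begin{equation}\label{eq:k2}
\E k_2(X)\le\epsilon/h^2 .
\end{equation}

\emph{Step 2: compressing the circle.} For each of the finitely many $\phi$, fix a smooth $2\pi$-periodic real function $g$ with $|g'|\le C/h$ and
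\[
g(x)=x\ \text{ on }[-3h,3h],\qquad g'\ge1\ \text{ on }[-6h,6h],\qquad g(-6h)=\phi-2\pi,\qquad g(6h)=\phi .
\]
The circle map $F(\e^{\imath x})=\e^{\imath g(x)}$ is smooth and $C/h$-Lipschitz. It maps the arc $|x|<6h$ bijectively onto the circle minus $\e^{\imath\phi}$. Let $f$ be the inverse of this bijection, and put $U=f(X)$. Almost surely $U$ is defined, $X=F(U)$, and $\|U-I\|\le6h$.

By~\eqref{eq:weyl}, the density $p$ of $U$ at a point of $f(\cA)$ with eigenvalues $w_j=\e^{\imath x_j}$ is
\[
p(U)=\frac1{\mu(\cA)}\prod_jg'(x_j)\prod_{j\ne k}\frac{|F(w_j)-F(w_k)|}{|w_j-w_k|}.
\]
Each of the $n^2$ factors is at most $C/h$, and at most $2nk_2(X)$ of them differ from $1$. Thus $p$ is bounded, and~\eqref{eq:k2} gives
\begin{equation}\label{eq:ent}
\E\ln p(U)\le-\ln\mu(\cA)+C_hn\epsilon .
\end{equation}

\emph{Step 3: the effect on distances.} Let $f_0$ agree with $f$ outside $J_\phi$, with its angle interpolated linearly across $J_\phi$. The arc has length $12h$ and the angle changes by at most $12h$ across it. Hence $f_0$ is $1$-Lipschitz for arc length, and so also for chord length. By (A1), $f_0$ does not increase the chordal distance between unitary matrices. It therefore increases neither the lengths of curves nor the geodesic distance.

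Let $f_s$, $0\le s\le1$, interpolate the angles linearly from $f_0$ to $f_1=f$. For $X,X'\in\cA$ without the eigenvalue $\e^{\imath\phi}$, put $W_s=f_s(X)f_s(X')^{-1}$. Then
\[
\|W_s-I\|\le12h,\qquad\|\dot W_s\|_1\le12h\big(k_1(X)+k_1(X')\big).
\]
The squared distance is $\tr\psi(W_s)$, where $\psi(\e^{\imath\theta})=4\omega(\theta/2)$. The derivative of $\psi$ in $\theta$ has modulus at most $2|\theta|$, so $|\frac{\mathrm d}{\mathrm ds}\tr\psi(W_s)|\le Ch\|\dot W_s\|_1$. Integrating over $s$ and using~\eqref{eq:k1}, we find that every coupling $(U,U')$ of two copies of $p$ satisfies
\begin{equation}\label{eq:cost}
\E\,d(U,U')^2\le r^2+Ch^3\epsilon .
\end{equation}

\emph{Step 4: the transport inequality.} Apply Lemma~\ref{le:coupling} with $p_1=p$ and $p_2(V)=p(V^{-1})$. Then $4T(Y)=d(U,V^{-1})^2$ and $\E\ln q(Y)\le\E\ln p(U)$. By~\eqref{eq:ent} and~\eqref{eq:cost}, the relative entropy
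\[
D=\E\ln\frac{q(Y)}{\gamma(Y)}=\E\ln q(Y)+\beta n\,\E T(Y)+\ln Z(\beta)
\]
satisfies, with an absolute constant $C_1$,
\begin{equation}\label{eq:Dup}
D+\ln2\le\Gamma+\left(C_h+C_1\beta h^3\right)n\epsilon .
\end{equation}

\emph{Step 5: outliers force $D$ to be large.} By (A1), $W=\e^{2\imath\arcsin S}$ is a $2\sqrt2$-Lipschitz function of $S$. Hence $U=\Phi(S)$ for a $6$-Lipschitz map $\Phi$, which (A2) extends to all Hermitian matrices. Jensen's inequality gives $\E_qu\le D+\ln\E_\gamma\e^u$ for bounded $u$. With~\eqref{eq:expmom}, this yields
\begin{equation}\label{eq:delta}
\delta:=\E\,\Delta_\tau(U-M)^2\le\frac{D+\ln2}{c\beta n}.
\end{equation}
Choose a value $U_1$ of $U$ with $\Delta_\tau(U_1-M)^2\le\delta$. Then $\E\,\Delta_{2\tau}(U-U_1)^2\le4\delta$.

Define a unitary $\widetilde U$ by letting $U_1^{-1}\widetilde U$ be the matrix $U_1^{-1}U$ with each eigenvalue $z$ satisfying $|z-1|>4\tau$ replaced by $1$. Then
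\[
\|\widetilde U-U_1\|\le4\tau,\qquad\|U-\widetilde U\|_\F\le2\Delta_{2\tau}(U-U_1).
\]
Expand $F(z)=\sum_kF_kz^k$ and use $\|\widetilde U^k-U_1^k\|\le|k|\,\|\widetilde U-U_1\|$. Once $\beta$ is large in terms of $h$,
\[
\|F(\widetilde U)-F(U_1)\|\le4\tau\sum_k|kF_k|\le h .
\]
It follows from (A1) that
\[
\Delta_h\big(X-F(U_1)\big)\le\|F(U)-F(\widetilde U)\|_\F\le\frac Ch\,\Delta_{2\tau}(U-U_1).
\]
The matrix $F(U_1)$ competes in the minimum~\eqref{eq:eps}, so $\epsilon\le C\delta/h^2$. By~\eqref{eq:delta}, with an absolute constant $c_1$,
\begin{equation}\label{eq:Dlow}
D+\ln2\ge c_1\beta h^2n\epsilon .
\end{equation}

\emph{Step 6: conclusion.} Together,~\eqref{eq:Dup} and~\eqref{eq:Dlow} give
\[
\Gamma\ge\left(c_1\beta h^2-C_1\beta h^3-C_h\right)n\epsilon .
\]
Fix $h$ with $C_1h\le c_1/2$. Then take $\beta_0$ large enough for Lemma~\ref{le:gibbs} and Step~5, and with $c_1\beta_0h^2/2\ge C_h$. For $\beta\ge\beta_0$ we obtain $\Gamma\ge0$.
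\end{IEEEproof}

\subsection*{From the Partition Function to the Volume}
We now finish the proof of Theorem~\ref{th:main} for $r\ge1$. Put
\[
L(t)=\int_{\cQ\cap\{nT\le t\}}\e^{-\beta_0nT}\dd\mu,\qquad t_0=\frac{nr^2}4 .
\]
The set of pairs $(S,t)$ with $nT\le t$ is convex. By Lemma~\ref{le:gibbs} and (A5), $\ln L$ is concave. Let $b\ge0$ be its right derivative at $t_0$, so that
\begin{equation}\label{eq:tangent}
L(t)\le L(t_0)\e^{b(t-t_0)}\quad\text{for all }t .
\end{equation}
Since $nT\le n^2$ on $\cQ$, integration by parts gives
\[
Z(\beta_0+b)=\e^{-bn^2}L(n^2)+b\int_0^{n^2}\e^{-bt}L(t)\dd t\le(1+bn^2)\e^{-bt_0}L(t_0).
\]
On the other hand,~\eqref{eq:tangent} at $t=t_0-1$ gives
\[
\mu(\cK(r))=\int_0^{t_0}\e^{\beta_0t}\dd L(t)\ge\e^{\beta_0(t_0-1)}(1-\e^{-b})L(t_0).
\]
Proposition~\ref{pr:Z} with $\beta=\beta_0+b$ now yields
\[
(1-\e^{-b})\,v_n(r)\le2\e^{\beta_0}(1+bn^2)\,\mu(\cK(r)).
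\]
It remains to show that $1\le b\le2n$.

For $0<s\le1$ we have $T(sS)\le s^2T(S)$ and $\Psi(sS)\le\Psi(S)$. Hence $L(s^2t)\ge s^{n^2}L(t)$, and $b\le n^2/(2t_0)=2n/r^2\le2n$.

For the other inequality, let $|\cdot|$ denote Lebesgue measure. A Hermitian matrix with density $(n/2\pi)^{n^2/2}\e^{-n\|S\|_\F^2/2}$ has spectral norm at most $C$ with probability at least $1/2$, by the net argument in Appendix~\ref{a:gibbs}. Bounding this density from above and from below gives
\[
\big|\{\|S\|\le C\}\big|\ge\tfrac12(2\pi/n)^{n^2/2},\qquad\big|\{\|S\|_\F\le\sqrt n\}\big|\le(2\pi\e/n)^{n^2/2}.
\]
Using~\eqref{eq:tangent}, $\|S\|_\F^2\le T$ and $0\le\Psi\le\beta_0n^2$, we obtain
\[
\e^{bn^2}\ge\frac{L(n^2)}{L(t_0)}\ge\e^{-\beta_0n^2}\frac{\big|\{\|S\|\le2^{-1/2}\}\big|}{\big|\{\|S\|_\F\le r/2\}\big|}\ge\left(\frac{c\,\e^{-\beta_0}\sqrt n}{r}\right)^{n^2}.
\]
Thus $b\ge1$ whenever $r^2\le\lambda_0n$, for a sufficiently small absolute $\lambda_0$. This proves Theorem~\ref{th:main}.

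\subsection{Asymptotic Volume}
From here on the distance is chordal. For $0<\sigma\le\sin^2(\pi/8)$, define $E(\lambda)$ parametrically by
\begin{equation}\label{eq:E}
\lambda=\frac{\sigma(8-20\sigma+9\sigma^2)}{2-3\sigma},\qquad E(\lambda)=-\frac12\ln\sigma+\frac{8-16\sigma+9\sigma^2}{8(2-3\sigma)^2}.
\end{equation}
The derivative $\mathrm d\lambda/\mathrm d\sigma=2(1-3\sigma)(8-16\sigma+9\sigma^2)/(2-3\sigma)^2$ is positive. So $E$ is a continuous function on $(0,\lambda_*]$, where $\lambda_*\approx0.494$. We may assume $\lambda_0\le\lambda_*$.

\begin{theorem}\label{th:asy}
For the chordal distance and fixed $\lambda$, as $n\to\infty$,
\begin{align}
n^{-2}\ln\mu\big(\cK(\sqrt{\lambda n})\big)&\to-E(\lambda)\qquad\text{if }0<\lambda\le\lambda_*,\label{eq:asyK}\\
n^{-2}\ln v_n(\sqrt{\lambda n})&\to-E(\lambda)\qquad\text{if }0<\lambda\le\lambda_0 .\label{eq:asyv}
\end{align}
\end{theorem}

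\begin{IEEEproof}
By Theorem~\ref{th:main}, it suffices to prove~\eqref{eq:asyK}. We minimize the energy
\[
\mathcal I(\nu)=-\iint\ln|\e^{\imath\theta}-\e^{\imath\theta'}|\dd\nu(\theta)\dd\nu(\theta')
\]
over the closed set $\mathcal F$ of probability measures on $[-\pi/4,\pi/4]$ with $4\int\sin^2\theta\dd\nu\le\lambda$.

In the variable $s=\sin(\theta/2)$ we have $\sin^2\theta=4s^2-4s^4$, which leads to the quartic model of~\cite{BIPZ}. Put $\beta=1/(\sigma(2-3\sigma))$ and
\[
\mathrm d\rho=\frac{4\beta}\pi(1-\sigma-2s^2)\sqrt{\sigma-s^2}\dd s,\qquad s^2\le\sigma .
\]
With $s=\sqrt\sigma\cos x$, $0\le x\le\pi$, this becomes
\[
\mathrm d\rho=\frac1\pi(1+2m_2\cos2x+2m_4\cos4x)\dd x,\qquad m_2=-\frac{1-\sigma}{2-3\sigma},\qquad m_4=\frac{\sigma}{2(2-3\sigma)}.
\]
Hence $\rho$ has mass one, and
\[
4\int\sin^2\theta\dd\rho=8\sigma(1+m_2)-2\sigma^2(3+4m_2+m_4)=\lambda .
\]
Since $\rho$ is even and $|\e^{\imath\theta}-\e^{\imath\theta'}||\e^{\imath\theta}-\e^{-\imath\theta'}|=4|s^2-s'^2|$, its energy is $-\iint\ln(2|s-s'|)\dd\rho\dd\rho$. The expansion $-\ln(2|\cos x-\cos x'|)=\sum_{k\ge1}\frac2k\cos kx\cos kx'$ gives
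\[
\mathcal I(\rho)=-\tfrac12\ln\sigma+m_2^2+\tfrac12m_4^2=E(\lambda).
\]

To see that $\rho$ is a minimizer, consider the even, continuously differentiable function
\[
u(\theta)=\beta\sin^2\theta-2\int\ln|\e^{\imath\theta}-\e^{\imath\theta'}|\dd\rho(\theta').
\]
On the support of $\rho$, evenness gives
\[
\mathrm{p.v.}\!\int\cot\frac{\theta-\theta'}2\dd\rho(\theta')=\cos\frac\theta2\ \mathrm{p.v.}\!\int\frac{\mathrm d\rho(s')}{s-s'}=4\beta(s-2s^3)\cos\frac\theta2=\beta\sin2\theta .
\]
So $u$ is constant on the support. Between the edge of the support and $\pi/4$, it is convex with initial slope zero, and hence no smaller. By convexity of $\mathcal I$, every $\nu\in\mathcal F$ satisfies
\[
\mathcal I(\nu)-\mathcal I(\rho)\ge\int(u-\beta\sin^2\theta)\dd(\nu-\rho)\ge0 .
\]
The upper bound in~\eqref{eq:asyK} now follows from (A6).

For the lower bound, draw $n$ independent angles from the measure $\rho'$ belonging to some $\lambda'<\lambda$. With probability tending to one they satisfy the restrictions in~\eqref{eq:K}. By the law of large numbers for U-statistics, $n^{-2}\sum_{j\ne k}\ln|\e^{\imath\theta_j}-\e^{\imath\theta_k}|$ tends to $-E(\lambda')$ in probability. Since $\rho'$ has bounded density,~\eqref{eq:weyl} gives $\mu(\cK(\sqrt{\lambda n}))\ge\e^{-n^2E(\lambda')-o(n^2)}$. Finally, let $\lambda'\uparrow\lambda$.
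\end{IEEEproof}

\section{Applications to Coding Theory}\label{sec:app}
We first compare the optimum with metric balls. A chordal ball of radius $\sqrt{\ell n}$, $0<\ell\le1$, has volume $\e^{-n^2E_0(\ell)+o(n^2)}$, where
\begin{equation}\label{eq:E0}
E_0(\ell)=\tfrac14-\tfrac12\ln\ell .
\end{equation}
This is the weak coupling phase of the Gross--Witten--Wadia model~\cite{GW,Wadia,HP}. It also follows from the proof of Theorem~\ref{th:asy} with the semicircle law in $s$. The Gaussian exponent $(1-\ell/2)^2$ behind the scaling law of~\cite{Wei} is correct for $1\le\ell\le2$, but must be replaced by~\eqref{eq:E0} for smaller balls.

For $\ell\le2$, the ball about $I$ contains the scalar matrices $\e^{\pm\imath\theta}I$ with $4\sin^2(\theta/2)=\ell$. Their squared distance is $(4\ell-\ell^2)n$. A ball of diameter at most $\sqrt{\lambda n}$, $\lambda\le\lambda_*$, therefore has $\ell\le2-\sqrt{4-\lambda}$. This is the radius used in~\cite[Eq.~(B1)]{Han}, while the Hamming bound uses $\ell=\lambda/4$. Expanding at $\lambda=0$ gives
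\begin{equation}\label{eq:gap}
E_0\big(2-\sqrt{4-\lambda}\big)-E(\lambda)=\frac\lambda{32}+O(\lambda^2).
\end{equation}
We decrease $\lambda_0$ if necessary so that this difference is positive on $(0,\lambda_0]$. For each fixed $\lambda$ in that interval, every ball of diameter at most $\sqrt{\lambda n}$ is smaller than the optimum by a factor exponential in $n^2$.

Next, insert $\cK(r')$ into~\eqref{eq:ca} and let $r'\uparrow r$. Every code of minimum distance $r$ satisfies $|\mathcal C|\le1/\mu(\cK(r))$. For $r^2=\lambda n$ with fixed $\lambda\le\lambda_*$, this gives the scaling law
\begin{equation}\label{eq:rate}
\limsup_{n\to\infty}\frac Rn\le\frac{E(\lambda)}{\ln2}.
\end{equation}
For $\lambda\le\lambda_0$, Theorem~\ref{th:main} shows that no choice of $\cA$ in~\eqref{eq:ca} improves the bound on cardinality by more than a factor $Cn^3$. Thus~\eqref{eq:rate} is the limit of the sphere-packing method in that range. This statement does not cover bounds of another kind, such as linear programming bounds~\cite{CD}, and we do not claim that~\eqref{eq:rate} improves on them. Table~\ref{tab} compares the three packing bounds.

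\begin{table}[t]
\centering
\caption{Asymptotic Upper Bounds on $n^{-2}\ln|\mathcal C|$. Optimality of the Last Column among Packing Bounds Is Proved Only for $\lambda\le\lambda_0$}\label{tab}
\begin{tabular}{@{}cccc@{}}
\toprule
$\lambda$ & Hamming bound & Largest ball~\cite{Han} & Anticode~\eqref{eq:K}\\
\midrule
$0.1898$ & $1.774$ & $1.768$ & $1.762$\\
$0.3582$ & $1.456$ & $1.445$ & $1.432$\\
$\lambda_*$ & $1.296$ & $1.280$ & $1.261$\\
\bottomrule
\end{tabular}
\end{table}

For quantization the answer is exact. For fixed $0<\lambda\le\lambda_0$,
\begin{equation}\label{eq:entropy}
\lim_{n\to\infty}n^{-2}\ln N_n(\sqrt{\lambda n})=E(\lambda).
\end{equation}
The lower bound follows from~\eqref{eq:cover} and~\eqref{eq:asyv}. For the upper bound we use the standard random covering argument. Fix a small $\eta>0$ and take an $\eta\sqrt n$-net of $U(n)$ with at most $(3/\eta)^{2n^2}$ points. Put $\cK'=\cK((\sqrt\lambda-2\eta)\sqrt n)$. By the union bound,
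\[
\left\lceil\frac{1+2n^2\ln(3/\eta)}{\mu(\cK')}\right\rceil
\]
independent Haar translates of $\cK'$ cover the net with positive probability. Their $\eta\sqrt n$-neighborhoods cover the group and have diameter at most $\sqrt{\lambda n}$. Now use~\eqref{eq:asyK} and let $\eta\to0$. By~\eqref{eq:gap}, a covering by balls of the same diameter needs exponentially more cells.

\section{Conclusion}\label{sec:con}
We determined the largest volume of an anticode in $U(n)$ up to a factor $O(n^3)$, for chordal and geodesic diameters up to $\sqrt{\lambda_0n}$. In this range geodesic balls are optimal to within that factor. At diameters proportional to $\sqrt n$, chordal balls are exponentially worse than the set~\eqref{eq:K}. The constant $\lambda_0$ produced by the proof is very small. We conjecture, but have not proved, that~\eqref{eq:asyv} holds for all $\lambda\le\lambda_*$. The analogous problems in the orthogonal and symplectic groups are also left open, since their symmetric spectra prevent the free choice of a cut in Step~1.

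\appendices
\section{Standard Results}\label{a:facts}
\begin{itemize}
\item (A1) Let $X,X'$ be normal, with eigenvalues $x_j,x'_k$ and orthonormal eigenvectors $u_j,u'_k$. Then
\[
\|\varphi(X)-\varphi(X')\|_\F^2=\sum_{j,k}|\varphi(x_j)-\varphi(x'_k)|^2\,|u_j^*u'_k|^2 .
\]
Hence a Lipschitz scalar function acts on normal matrices with the same Lipschitz constant in the Frobenius norm.
\item (A2) A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant~\cite[2.10.43]{Federer}.
\item (A3) A convex, permutation-invariant function of the eigenvalues is a convex function of the Hermitian matrix~\cite{Davis}.
\item (A4) Suppose that a probability density on a convex set is proportional to $\e^{-\Psi}$, with $\Psi(x)-\kappa|x|^2/2$ convex. Then every $a$-Lipschitz real function $u$ satisfies $\mathbb P(u\ge\E u+t)\le\e^{-\kappa t^2/2a^2}$ for $t\ge0$~\cite{Ledoux}.
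\item (A5) Marginals of log-concave functions are log-concave~\cite{Prekopa}.
\item (A6) Let $\nu_n$ be the empirical eigenvalue distribution of a Haar unitary matrix. Every weakly closed set $\mathcal F$ satisfies $\limsup n^{-2}\ln\mathbb P(\nu_n\in\mathcal F)\le-\inf_{\mathcal F}\mathcal I$~\cite{HP}.
\end{itemize}

\section{Proof of Lemma~\ref{le:coupling}}\label{a:coupling}
Choose a coupling that minimizes $\E\,\Re\tr UV$. Its support $\Lambda$ is cyclically monotone~\cite[Ch.~5]{Villani}. That is, for $(U_k,V_k)\in\Lambda$ with indices taken cyclically,
\begin{equation}\label{eq:cyc}
\sum_k\Re\tr(U_{k+1}-U_k)V_k\ge0 .
\end{equation}
We parametrize $\Lambda$ by $W=UV$. This is a group version of Minty's parametrization, as used in~\cite{MPW}.

\emph{Lipschitz property.} For two points of $\Lambda$,~\eqref{eq:cyc} says $\Re\tr(U-U')(V-V')\le0$. With $G=U'U^{-1}$ and $B=I-G$,
\[
(U-U')(V-V')=BB^*W+BG^{-1}(W-W').
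\]
The hypothesis gives $(W+W^*)/2\succeq I/2$, so $\frac12\|B\|_\F^2\le\|B\|_\F\|W-W'\|_\F$. Since $\|B\|_\F=\|U-U'\|_\F$, the first assertion follows. Thus $U$ and $V=U^{-1}W$ are Lipschitz functions of $W$ on a compact set $\Omega$.

\emph{Densities.} Let $J_U,J_V$ be the absolute Jacobians of these functions. For compact $\Omega'\subset\Omega$, the area formula gives
\[
\mathbb P(W\in\Omega')\le\int_{U(\Omega')}p_1\dd\mu\le\int_{\Omega'}p_1(U)J_U\dd\mu,
\]
and likewise for $V$. So $W$ has a density bounded by $\sqrt{p_1(U)p_2(V)J_UJ_V}$.

Let $\mathsf O\xi=Y\xi Y^{-1}$ act on the real space of skew-Hermitian matrices. The map $Y\mapsto Y^2$ has Jacobian $\det(\mathsf I+\mathsf O)$. It therefore suffices to prove, almost everywhere on $\Omega$, that
\begin{equation}\label{eq:jac}
\sqrt{J_UJ_V}\,\det(\mathsf I+\mathsf O)\le1 .
\end{equation}

\emph{Linearization.} Fix a Lebesgue density point of $\Omega$ at which $U$ and $V$ are differentiable. For $\dot W=\xi W$, define linear maps $\mathsf P,\mathsf Q$ by
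\[
\dot U=(\mathsf P\xi)U,\qquad\dot V=VY^{-1}(\mathsf Q\xi)Y .
\]
Then $J_U=|\det\mathsf P|$, $J_V=|\det\mathsf Q|$ and $\mathsf P+\mathsf O\mathsf Q=\mathsf I$. In an eigenbasis of $Y$, whose angles satisfy $|\theta_j|\le\pi/6$, put
\[
\langle\xi,\xi'\rangle=-\Re\tr(\xi Y\xi'Y)=\sum_{j,k}\cos(\theta_j+\theta_k)\,\Re\big(\bar\xi_{jk}\xi'_{jk}\big).
\]
This is an inner product. The map $\mathsf O$ multiplies $\xi_{jk}$ by $\e^{\imath(\theta_j-\theta_k)}$. Hence $\mathsf O$ is orthogonal, and $\langle\xi,\mathsf O\xi\rangle>0$ for $\xi\ne0$.

Given finitely many $\xi_k$, the density property supplies points $\exp(t\xi_k+o(t))W$ of $\Omega$ as $t\to0$. Apply~\eqref{eq:cyc} to them, replace $V_k$ by $V_k-V$, which leaves the sum unchanged, and divide by $t^2$. In the limit,
\[
\sum_k\langle\mathsf P(\xi_{k+1}-\xi_k),\mathsf Q\xi_k\rangle\le0 .
\]
The cycle $0,\xi$ gives $\langle\mathsf P\xi,\mathsf Q\xi\rangle\ge0$. Polygons approximating the ellipse $\xi\cos x+\xi'\sin x$, in both orientations, give $\langle\mathsf P\xi,\mathsf Q\xi'\rangle=\langle\mathsf P\xi',\mathsf Q\xi\rangle$.

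\emph{A determinant inequality.} If $\mathsf P$ or $\mathsf Q$ is singular,~\eqref{eq:jac} is trivial. Otherwise $\mathsf M=\mathsf Q\mathsf P^{-1}$ is symmetric and positive definite, and
\[
J_UJ_V=\frac{\det\mathsf M}{\det(\mathsf I+\mathsf O\mathsf M)^2}.
\]
Work in an orthonormal eigenbasis of $\mathsf M$. For an index set $\alpha$, let $o_\alpha$ and $m_\alpha$ be the principal minors of $\mathsf O$ and $\mathsf M$. Each $o_\alpha$ is positive, because the symmetric part of $\mathsf O$ is positive definite. In particular $\det\mathsf O=1$, and Jacobi's identity for complementary minors gives $o_\alpha=o_{\alpha^c}$. Consequently
\[
\det(\mathsf I+\mathsf O\mathsf M)=\sum_\alpha o_\alpha\frac{m_\alpha+m_{\alpha^c}}2\ge\sqrt{\det\mathsf M}\sum_\alpha o_\alpha=\sqrt{\det\mathsf M}\,\det(\mathsf I+\mathsf O),
\]
which is~\eqref{eq:jac}.

\section{Proof of Lemma~\ref{le:gibbs}}\label{a:gibbs}
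Let $s_j=\sin\theta_j$ be the eigenvalues of $S$. Comparing~\eqref{eq:weyl} with the Hermitian Jacobian $\prod_{j<k}(s_j-s_k)^2$ gives
\[
\Psi(S)=\beta n\sum_j\omega(\arcsin s_j)+\sum_{j,k}\ln\cos\frac{\arcsin s_j+\arcsin s_k}2 .
\]
The function $\omega(\arcsin s)-s^2$ is convex. The summand of the double sum is a fixed smooth function on $[-2^{-1/2},2^{-1/2}]^2$, so that sum becomes convex after adding $Cn\sum_js_j^2$. The convexity assertions follow from (A3) for $\beta\ge2C$. Since $\Psi$ is even and convex with $\Psi(0)=0$, it is nonnegative. Also $\Psi\le\beta nT\le\beta n^2$.

For the second assertion, take a $1/4$-net $\mathcal N$ of the unit sphere of $\mathbb C^n$ with at most $9^{2n}$ points. Every matrix $B$ satisfies $\|B\|\le2\max_{x,y\in\mathcal N}\Re(x^*By)$. Each function $\Re(x^*(\Phi-M)y)$ is $6$-Lipschitz with mean zero. By (A4) with $\kappa=\beta n$,
\[
\mathbb P_\gamma\left(\|\Phi-M\|>\tau\right)\le9^{4n}\e^{-\beta n\tau^2/288}\le\tfrac12 .
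\]
Thus the $6$-Lipschitz function $u=\Delta_\tau(\Phi-M)$ vanishes with probability at least $1/2$. Applying (A4) to $-u$ gives $\E_\gamma u\le8/\sqrt{\beta n}$. Applying it to $u$ then gives
\[
\mathbb P_\gamma\big(\sqrt{\beta n}\,u\ge8+t\big)\le\e^{-t^2/72},\qquad t\ge0 .
\]
This implies~\eqref{eq:expmom} for a sufficiently small absolute constant $c$.

\end{document}
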